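# Learning on Hypergraphs with Irrelevant Hyperedges and Noisy Nodes: A Bicriteria Approximation for Joint Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypergraph used for prediction may contain irrelevant hyperedges, and its relevant hyperedges may contain noisy nodes. The direct model of this situation tolerates a given number of noisy nodes in each hyperedge and discards as few hyperedges as possible. It is NP-hard, and is usually replaced by an $l_1$ surrogate. We approximate the direct model on every hypergraph, for a finite label set with zero-one or squared loss. Let $N$ bound the total number of nodes, hyperedges and labels. For each fixed $\delta\in(0,1]$ and large $N$, a randomized polynomial-time algorithm discards at most $(\log N)^{O(1/\delta)}$ times the optimal number of hyperedges. It enlarges the noise tolerances by a factor $N^\delta$ and the fitting error by a factor 8. In quasi-polynomial time, the first two factors both become $2^{O(\sqrt{\log N\log\log N})}$. For real labels in $[0,1]$ we prove a similar result, with small additive errors, for a trimmed total variation. The star form of the smoothness measure is essential: with arbitrary pair weights, approximating the number of discarded hyperedges within $2^{\log^{1-\eta}N}$ is NP-hard for each fixed $\eta>0$, by whatever factor the tolerances are enlarged.

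## 1 Introduction

Hypergraphs describe groups of objects, such as houses in a district or users in a community. Learning on a hypergraph means looking for labels that vary little within these groups. Nguyen and Mamitsuka [1] identified two ways in which data violates this expectation. A whole hyperedge can be *irrelevant* to the labels, and a relevant hyperedge can contain a few *noisy nodes*. They asked for models that select at both levels. Since constraints on the numbers of nodes and hyperedges are computationally difficult, they used $l_1$ penalties, and analyzed them for a fixed set of growing hyperedges with all labels observed.

This leaves open whether the selection problem itself can be solved, even approximately. Convex penalties can be far from it. Take disjoint blocks $V_1,\dots,V_k$ of $k\ge2$ nodes and hyperedges $V_i\cup V_{i+1}$, with label 0 on $V_1$ and label 1 on $V_k$. Linear interpolation has $l_1$ deviation at most 2 on every hyperedge, which suggests two noisy nodes in each. Yet every binary labeling has a hyperedge with at least $k/2$ noisy nodes.

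The two kinds of error have mostly been studied separately. With two classes and no noisy nodes, the problem is a minimum cut [2]. With no irrelevant hyperedges, it contains min-max $s$–$t$ cut, for which the published approximation factor is $O(\sqrt n)$ [6], [7]. In the joint problem a discarded hyperedge may be arbitrarily noisy at no further cost, so a bound on a norm of the noise counts does not control the number of discards. We know of no earlier algorithm that is subpolynomial in both criteria.

The contributions of this work are:

1. We give a bicriteria approximation for joint hyperedge and node selection with finitely many labels. It needs no assumption on the sizes or overlaps of the hyperedges (Theorem 1), and extends to every nondecreasing penalty on the number of noisy nodes (Corollary 1).
2. We give a deterministic counterpart, with additive errors, for bounded real labels and a total variation that ignores the extreme nodes of each hyperedge (Theorem 2).
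3. We observe that the analogous guarantee for general pairwise measures is NP-hard to achieve (Theorem 3). This separates the star expansion-styled measures of [1] from the general framework of that paper.

Section 2 defines the smoothness measures. Section 3 presents the models and results. Section 4 contains the proofs, and Section 5 concludes.

## 2 Smoothness Measures on Hypergraphs

Let $G=(V,E)$ have $n$ nodes and $m$ hyperedges, possibly repeated. Each hyperedge $e$ has nonnegative node weights $w_e$ supported on $e$, a *tolerance* $b_e\ge0$ and a *cost* $c_e\ge0$. The basic case has unit weights and unit costs. All input numbers are rational. We write $w_e(f\ne\mu)$ for the total weight of the nodes $v$ with $f_v\neq\mu$, and similarly for other conditions.

The weight of the noisy nodes of $e$ under a labeling $f$ is

$$ss_0(f,e)=\min_\mu\, w_e(f\ne\mu).$$

This is the counting version of the measure $\min_\mu\sum_{v\in e}|f_v-\mu|$ of [1]. With unit weights, the two agree on binary labelings. Table 1 shows several ways to combine these counts.

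*Table 1. Smoothness measures on binary labelings, up to scaling.*

| Model | $sh(f)$ |
|---|---|
| hyperedge selection, or total variation [1], [2] | $\sum_e c_e\mathbf 1[ss_0(f,e)>0]$ |
| $l_1$ joint selection [1] | $\sum_e c_e\,ss_0(f,e)$ |
| node selection [1] | $\sum_e c_e\,ss_0(f,e)^2$ |
| joint selection by counting | $\sum_e c_e\mathbf 1[ss_0(f,e)>b_e]$ |

For real labels we use the *trimmed range*

$$\operatorname{range}_b(f,e)=\text{length of }\{t\in\mathbb R:\ w_e(f\le t)>b\ \text{ and }\ w_e(f>t)>b\}.$$

For unit weights and integer $b$, this is the range of $f$ on $e$ after the $b$ largest and $b$ smallest values are removed. The case $b=0$ gives the total variation of [2].

## 3 Sparsely Smooth Models

### 3.1 Supervised Learning

Labels $Y_v$ from a finite set $\mathcal Y$ are observed on $V_0\subseteq V$. Put $\operatorname{fit}(f)=\sum_{v\in V_0}\operatorname{loss}(f_v,Y_v)$. We assume that the loss is nonnegative and that

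$$\operatorname{loss}(a,a')\le 2\operatorname{loss}(\mu,a)+2\operatorname{loss}(\mu,a')\qquad\text{for all }a,a',\mu\in\mathcal Y.\tag{1}$$

Zero-one loss and squared loss both satisfy (1).

**Definition 1.** *Joint hyperedge and node selection.* For $D\ge1$ let

$$sh_D(f)=\sum_e c_e\,\mathbf 1[ss_0(f,e)>Db_e].$$

Given budgets $B$ and $C$, find $f:V\to\mathcal Y$ with $\operatorname{fit}(f)\le B$ and $sh_1(f)\le C$.

**Definition 2.** *Trimmed total variation regression.* Let $Y_v\in[0,1]$, use squared loss, and put

$$tv_D(f)=\sum_e c_e\operatorname{range}_{Db_e}(f,e).$$

Given $B$ and $C$, find $f\in[0,1]^V$ with $\operatorname{fit}(f)\le B$ and $tv_1(f)\le C$.

### 3.2 Approximation Guarantees

Let $N\ge4$ be an integer with $N\ge n+m+|\mathcal Y|$, omitting $|\mathcal Y|$ for real labels. For a sufficiently large absolute constant $C_0$, choose $D$ with

$$2^{C_0\sqrt{\log N\log\log N}}\le D\le N,\qquad\text{and put}\quad\tau=\frac{\log N}{\log D}.\tag{2}$$

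Running times omit a factor polynomial in the input length.

**Theorem 1.** *Assume (1) and (2), and suppose that the problem of Definition 1 is feasible. A randomized algorithm finds, in expected time $N^{O(\tau)}$, a labeling $\hat f:V\to\mathcal Y$ with*

$$\operatorname{fit}(\hat f)\le8B,\qquad sh_D(\hat f)\le(\log N)^{O(\tau)}\,C.$$

Taking $D=N^\delta$ gives polynomial time and a polylogarithmic factor on the discarded hyperedges. The smallest $D$ in (2) makes both factors $2^{O(\sqrt{\log N\log\log N})}$ in quasi-polynomial time. There is no additive term, so the bound remains useful when only a tiny fraction of the hyperedges is irrelevant.

**Corollary 1.** *Assume (1) and unit node weights. Fix $\delta\in(0,1]$ and let $N$ be large. For each $e$, let $\psi_e$ be nondecreasing on $\{0,\dots,n\}$ with $\psi_e(0)=0$. If some $f$ has $\operatorname{fit}(f)\le B$ and $\sum_e\psi_e(ss_0(f,e))\le C$, then in expected polynomial time one can find $\hat f$ with $\operatorname{fit}(\hat f)\le8B$ and*

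$$\sum_e\psi_e\big(\lceil ss_0(\hat f,e)/N^\delta\rceil\big)\le(\log N)^{O(1/\delta)}C.$$

*Proof.* Replace $e$ by copies with tolerances $b=0,\dots,n-1$ and costs $\psi_e(b+1)-\psi_e(b)$. Apply Theorem 1 with size bound $N^2$ and $D=N^\delta$. ∎

No convexity or submodularity of the penalties is needed.

**Theorem 2.** *Assume (2), and suppose that the problem of Definition 2 is feasible. A deterministic algorithm finds, in time $N^{O(\tau)}$, a function $\hat f\in\mathbb R^V$ with*

$$\sqrt{\operatorname{fit}(\hat f)}\le\sqrt B+2D^{-1/4}\sqrt{|V_0|},\qquad tv_D(\hat f)\le(\log N)^{O(\tau)}\Big(C+N^{-3}\sum_ec_e\Big).$$

The general framework of [1] also allows arbitrary weights on pairs of nodes. For these measures, selection is much harder.

**Theorem 3.** *In Definition 1, replace $ss_0(f,e)$ by $\sum_{u,v\in e}w_{uv}\mathbf 1[f_u\ne f_v]$ with $w_{uv}\in\{0,1\}$. For each fixed $\eta>0$ and any $D$, it is NP-hard, given a feasible instance, to find $f$ with $\operatorname{fit}(f)\le8B$ and $sh_D(f)\le2^{\log^{1-\eta}N}C$. This holds with two labels, zero-one loss, unit costs and $B=0$.*

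### 3.3 Properties

**Computation.** The constants in the exponents are large, and the algorithms are not meant as practical solvers. Some enlargement of the tolerances is necessary. Given a weighted graph, form one hyperedge from each node and its neighbors. Give the neighbors their edge weights and the center a sufficiently large weight. Then $ss_0$ is the cut weight at the center. The case $B=C=0$ therefore contains min-max $s$–$t$ cut, which is NP-hard to approximate within any factor below 2 [7].

**Related formulations.** Cuts with general cardinality-based penalties are studied in [3], [4]. The submodular ones reduce to graph cuts, but the threshold penalty of Definition 1 is not submodular in general. The closest algorithmic work concerns local objectives for graph cuts and correlation clustering [5], [6], [7]. On general graphs it gives $\tilde O(n^{1/2-1/(2q)})$ for the $l_q$ norm of the local errors, with no discarding. Robust edge-colored clustering [8], [9] allows both unsatisfied hyperedges and deleted nodes, but there the label of each hyperedge is part of the input.

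**Ideas used.** Two nearly constant sets with a large overlap must share their label. This was used for complete graphs in [10]. Our difficulty is that many hyperedges can overlap collectively while all pairwise overlaps are small, and any of them may be irrelevant. We combine such a family into a *virtual hyperedge* of larger entropy, which carries a linear certificate of its relevance. Since entropy is at most $\ln n$, this can happen only $O(\tau)$ times in succession.

The standard ingredients are round-or-cut [12], [13], Lipschitz extension [14], online gradient ascent [15], recursive spectral partitioning [16], [17] and Bourgain's embedding [18]. The entropy increment is in the spirit of [19], and the variables indexed by tuples are in the spirit of [20].

## 4 Proofs of the Guarantees

### 4.1 Relaxation and Parameters

Set $M=\lceil\sqrt D\rceil$, $K=\lceil\sqrt M\rceil$, $\zeta=N^{-3}$ and $\kappa=2^{-15}$. Let $\mathcal G=\zeta\mathbb Z\cap[-1,2]$, and define

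$$R=2^{13}n|\mathcal G|,\qquad q=\lceil\log_2(R/\kappa)+\log_2(8/\zeta)\rceil,\qquad\varphi=\frac1{4q},\qquad L=\frac{18}{\kappa\varphi^4}.$$

Thus $L=O(\log^4N)$. Let $\Delta=(\kappa/20)\ln M$, $J=\lfloor\ln N/\Delta\rfloor+1$ and $k=\lceil12\ln N/\ln M\rceil$. Both $J$ and $k$ are $O(\tau)$. For $0\le j\le J$ put

$$\varepsilon_j=L^j/M,\qquad\alpha_j=L^{2(J-j)},\qquad r_J=0,\qquad r_j=3r_{j+1}+46\varepsilon_j\ \ (j<J).$$

For large $C_0$, condition (2) makes $M$ larger than any fixed constant or fixed power of $\log N$ needed below. It also gives $L^J\le M^{1/4}$. Hence $\varepsilon_j\le M^{-3/4}$ and

$$r_0\le M^{-1/2},\qquad(8\varepsilon_j)^{k/2}\le\zeta,\qquad16K\varepsilon_j\le\kappa^2,\qquad\frac\kappa4\ln K-1\ge2\Delta.\tag{3}$$

A *candidate* is a pair $z=(\rho,x)$, where $x\in[0,1]^E$ and $\rho$ is a $[0,1]$-valued pseudometric on $V^k$. We identify nodes with constant tuples.

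Let $\chi$ be a labeling of $V$ with any label set. For $\mathbf u\in V^k$, let $\chi(\mathbf u)$ be the most frequent label in $\mathbf u$, with ties broken by position. Then $\chi$ defines a candidate $z^\chi$ by

$$\rho^\chi(\mathbf u,\mathbf u')=\mathbf 1[\chi(\mathbf u)\ne\chi(\mathbf u')],\qquad x_e^\chi=\mathbf 1[ss_0(\chi,e)>b_e].$$

A linear inequality is *valid* if every $z^\chi$ satisfies it. Theorems 1 and 2 both follow from the next statement.

**Proposition 1.** *Let $z=(\rho,x)$ be a candidate, and let $h_0:V\to[0,1]$ satisfy $|h_0(u)-h_0(v)|\le\rho(u,v)$. In deterministic time $N^{O(\tau)}$ one can find either*

1. *a valid inequality that $z$ violates, or*
2. *a function $h$ with $\|h-h_0\|_\infty\le r_0$ and $\operatorname{range}_{Mb_e}(h,e)\le2\alpha_0(x_e+\zeta)$ for every $e$.*

*In the first case, the encoding length of the inequality is at most $N^{O(\tau)}$ times that of the hypergraph, independently of $z$ and $h_0$.*

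### 4.2 Supporting Lemmas

Let $H$ denote Shannon entropy with natural logarithms.

**Definition 3.** *Virtual hyperedge.* A virtual hyperedge of level $j$ is a pair $(\nu,\Lambda)$ with the following properties:

- $\nu$ is a probability distribution on $V$ with $H(\nu)\ge j\Delta$;
- $\Lambda$ is an affine function of the candidate, with nonnegative coefficients and constant term at least $\zeta$;
- every labeling $\chi$ satisfies $\min_\mu\nu(\chi\ne\mu)\le\varepsilon_j+\Lambda(z^\chi)$.

Consider virtual hyperedges $(\nu_i,\Lambda_i)$ of level $j$. Given $\chi$, let $\chi_i$ be a most likely label under $\nu_i$, and let $\xi_i=\nu_i(\chi\ne\chi_i)$. Define the affine function

$$S_{ii'}=\mathbb E\,\rho(\mathbf u,\mathbf u')+5\Lambda_i+5\Lambda_{i'},$$

where $\mathbf u\sim\nu_i^{\otimes k}$ and $\mathbf u'\sim\nu_{i'}^{\otimes k}$ are independent. At any candidate, the numbers $S_{ii'}$ are symmetric and satisfy the triangle inequality.

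The first lemma explains the use of tuples. They measure the disagreement of two virtual hyperedges with no additive error $\varepsilon_j$.

**Lemma 1.** *At every $z^\chi$,*

$$\mathbf 1[\chi_i\ne\chi_{i'}]+\Lambda_i+\Lambda_{i'}\le S_{ii'}\le\mathbf 1[\chi_i\ne\chi_{i'}]+9\Lambda_i+9\Lambda_{i'}.\tag{4}$$

*Consequently, the following inequalities are valid, with $u,v$ drawn independently:*

$$\mathbb E_{u,v\sim\nu_i}\,\rho(u,v)\le2\varepsilon_j+2\Lambda_i,\qquad\mathbb E_{u\sim\nu_i,\,v\sim\nu_{i'}}\,\rho(u,v)\le2\varepsilon_j+S_{ii'}.\tag{5}$$

*Proof.* If $\chi(\mathbf u)\ne\chi_i$, then at least $k/2$ entries of $\mathbf u$ have a label other than $\chi_i$. If $\xi_i\le2\varepsilon_j$, this has probability at most $2^k(2\varepsilon_j)^{k/2}\le\zeta\le\Lambda_i$. Otherwise $\xi_i\le2\Lambda_i$, and Markov's inequality bounds the probability by $2\xi_i\le4\Lambda_i$. Therefore $\mathbb E\rho^\chi(\mathbf u,\mathbf u')$ is within $4\Lambda_i+4\Lambda_{i'}$ of $\mathbf 1[\chi_i\ne\chi_{i'}]$, which gives (4).

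For (5), use $\Pr(\chi(u)\ne\chi(v))\le\xi_i+\xi_{i'}+\mathbf 1[\chi_i\ne\chi_{i'}]$. ∎

The second lemma assigns representative labels online, without revising earlier ones.

**Lemma 2.** *Let $d_{ii'}\ge0$ be symmetric and satisfy the triangle inequality. Let $\beta>0$ and $y_1,y_2,\dots\in\mathbb R$. Define $\mu_i$ as the point nearest to $y_i$ in*

$$\bigcap_{i'<i}[\mu_{i'}-\beta d_{ii'},\ \mu_{i'}+\beta d_{ii'}].$$

*These sets are nonempty, so $|\mu_i-\mu_{i'}|\le\beta d_{ii'}$. If $\mu_i\ne y_i$, there is an index $i^\circ<i$, called a witness, such that $\mu_i$ lies between $y_i$ and $y_{i^\circ}$ and*

$$|y_i-y_{i^\circ}|\ge|y_i-\mu_i|+\beta d_{ii^\circ}.\tag{6}$$

*Proof.* By induction and the triangle inequality, the intervals intersect pairwise. Hence they have a common point.

Suppose that $\mu_i<y_i$. We show by induction that $y_{i^\circ}+\beta d_{ii^\circ}\le\mu_i$ for some $i^\circ<i$. We have $\mu_i=\mu_{i'}+\beta d_{ii'}$ for some $i'<i$. If $y_{i'}\le\mu_{i'}$, take $i^\circ=i'$. Otherwise take the witness of $i'$ and use the triangle inequality. The case $\mu_i>y_i$ is symmetric. ∎

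The third lemma extracts a well-connected subfamily. For symmetric weights $W_{ii'}\ge0$ and an index set $U$, write $\deg_U(i)=\sum_{i'\in U}W_{ii'}$ and $\operatorname{vol}(U)=\sum_{i\in U}\deg_U(i)$.

**Lemma 3.** *Suppose that $\operatorname{vol}(\{1,\dots,R\})\ge4\kappa R$, and let $\ell_1,\dots,\ell_R\in[\zeta,2]$. In polynomial time one can find a nonempty set $U$ with the following properties, where $p_i=\deg_U(i)/\operatorname{vol}(U)$ and $s=\max_{i\in U}\ell_i$:*

- *(a) $\deg_U(i)\ge\kappa$ for every $i\in U$;*
- *(b) $p(\ell_i>s/2)\ge\varphi$;*
- *(c) for every assignment of labels $\chi_i$ to $U$, some label $\chi^*$ satisfies*

$$p(\chi_i\ne\chi^*)\le\frac4{\varphi^2}\sum_{i,i'\in U}\frac{W_{ii'}}{\operatorname{vol}(U)}\mathbf 1[\chi_i\ne\chi_{i'}].$$

*Proof.* Call $\operatorname{vol}(U)/|U|$ the density, and write $\deg_U(Z)=\sum_{i\in Z}\deg_U(i)$. We use the algorithmic Cheeger inequality [16], [17]. In polynomial time, it either certifies that the normalized Laplacian has spectral gap at least $\varphi^2/4$, or finds a *sparse set*. This is a nonempty $Z$ with $\deg_U(Z)\le\operatorname{vol}(U)/2$ and $W(Z,U\setminus Z)\le\varphi\deg_U(Z)$.

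Start with all indices, and repeatedly apply the first available operation.

1. Delete an index of degree less than $\kappa$. While the density is at least $2\kappa$, this does not lower it.
2. Suppose that a sparse set $Z$ is found. If $(1+\varphi)\deg_U(Z)/|Z|$ is at most the density, delete $Z$, which does not lower the density. Otherwise replace $U$ by $Z$. This at least halves the volume, and retains a fraction $(1-\varphi)/(1+\varphi)\ge1-2\varphi$ of the density.
3. If (b) fails, delete all indices with $\ell_i>s/2$. This at least halves $s$, and retains a fraction $1-2\varphi$ of the density.

While the density is at least $2\kappa$, so is the volume. We may assume that the initial volume is at most $R$, by scaling $W$ down if necessary. Thus at most $q$ operations lower the density. Since $(1-2\varphi)^q\ge1/2$, the density stays at least $2\kappa$ throughout.

At termination, (a) and (b) hold and the gap is at least $\varphi^2/4$. Apply the Poincaré inequality to the indicator of each label, and sum. This bounds $1-\sum_\mu p(\chi_i=\mu)^2$ by the right side of (c). A most likely label then satisfies (c). ∎

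### 4.3 Proof of Proposition 1

Fix $z$ and $h_0$. We construct procedures $\mathrm{Test}_j(h)$ for inputs with $\|h-h_0\|_\infty\le r_j$. Each one either halts the whole computation with an outcome of Proposition 1, or returns a virtual hyperedge $(\nu,\Lambda)$ of level $j$ such that

$$\nu\big(|h-\mu|>\alpha_j\Lambda(z)\big)\ge\tfrac18\qquad\text{for every }\mu\in\mathbb R.\tag{7}$$

Since $J\Delta>\ln n$, no virtual hyperedge has level $J$. The call $\mathrm{Test}_J(h_0)$ must therefore halt with one of the required outcomes.

All inputs take values in $[-1,2]$. Thus (7) with $\mu=1/2$ shows that every returned hyperedge has $\Lambda(z)\in[\zeta,2]$.

**Level 0.** If $h$ satisfies the range bounds of outcome 2, halt with it. Otherwise there are $e$ and $t_1<t_2$ such that

$$t_2-t_1>2\alpha_0(x_e+\zeta),\qquad w_e(h\le t_1)>Mb_e,\qquad w_e(h\ge t_2)>Mb_e.$$

Normalize the restrictions of $w_e$ to these two sets, and let $\nu$ be their average. Return $(\nu,x_e+\zeta)$. If $x_e^\chi=0$, one label covers all but $1/M$ of each restriction, so Definition 3 holds. Every $\mu$ is at distance at least $(t_2-t_1)/2$ from all values of $h$ on one of the two sets, so (7) holds.

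**From level $j$ to level $j+1$.** Let $h$ be the input of $\mathrm{Test}_{j+1}$. Abbreviate

$$\varepsilon=\varepsilon_j,\qquad\alpha=\alpha_j,\qquad r=r_{j+1},\qquad\beta=8L\alpha_{j+1}=8\alpha/L.$$

**Step 1: Collecting virtual hyperedges.** We maintain a distribution $g(v,\cdot)$ on $\mathcal G$ for each node $v$, initially uniform. For $i=1,\dots,R$, do the following.

- Let $h^i(v)$ be a median of $g(v,\cdot)$, clipped to the window $[h_0(v)-r_j,\ h_0(v)+r_j]$. Call $\mathrm{Test}_j(h^i)$ to obtain $(\nu_i,\Lambda_i)$.
- Check (5) at $z$ for all indices obtained so far. If an inequality fails, halt with it. Put $\ell_i=\Lambda_i(z)$ and $d_{ii'}=S_{ii'}(z)$.
- Let $y_i$ be a median of the *input* $h$ under $\nu_i$. Define $\mu_i$ by Lemma 2, and put $I_i=[\mu_i-\alpha\ell_i,\ \mu_i+\alpha\ell_i]$.
- Update $g$ by projected gradient ascent, with step size $1/(64|\mathcal G|)$, on the linear reward $F_i(g)=\sum_v\nu_i(v)\,g(v,I_i)$.

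By Lemma 2, every $\mu_i$ lies in $[-1,2]$.

**Step 1.1: Every reward is at most $31/32$.** Let $\bar h_i=\mathbb E_{\nu_i}h_0$. Since $h_0$ is 1-Lipschitz, (5) gives

$$\mathbb E_{\nu_i}|h_0-\bar h_i|\le2\varepsilon+2\ell_i,\qquad|\bar h_i-\bar h_{i'}|\le2\varepsilon+d_{ii'}.$$

The first bound and $\|h-h_0\|_\infty\le r$ imply $|y_i-\bar h_i|\le r+4\varepsilon+4\ell_i$. Since $d_{ii'}\ge5(\ell_i+\ell_{i'})$, we obtain

$$|y_i-y_{i'}|\le2r+10\varepsilon+2d_{ii'}.$$

By (6) and $\beta\ge2$, it follows that $|\mu_i-y_i|\le2r+10\varepsilon$.

By Markov's inequality, $|h_0(v)-\bar h_i|\le32(\varepsilon+\ell_i)$ with $\nu_i$-probability at least $15/16$. For these nodes,

$$|h_0(v)-\mu_i|\le3r+46\varepsilon+36\ell_i\le r_j+\alpha\ell_i,$$

so their windows meet $I_i$. Clipping a point of $I_i$ to such a window leaves it in $I_i$.

On the other hand, (7) gives $h^i(v)\notin I_i$ with probability at least $1/8$. So with probability at least $1/16$, the unclipped median is outside $I_i$, and then $g(v,I_i)\le1/2$. The reward in round $i$ is therefore at most $31/32$.

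**Step 1.2: No fixed choice does much better.** For linear rewards with gradient norms at most $G_0$, on a convex set of diameter $D_0$, projected gradient ascent with step size $\theta$ has regret at most $D_0^2/(2\theta)+\theta G_0^2R/2$ [15]. Here $D_0^2\le2n$ and $G_0^2\le|\mathcal G|$, so the regret is at most $R/64$. Thus $\sum_iF_i(g)\le63R/64$ for every fixed $g$.

Let $I_i'=[\mu_i-\alpha\ell_i/2,\ \mu_i+\alpha\ell_i/2]$. If $t\in I_i'$, a point of $\mathcal G$ nearest to $t$ lies in $I_i$. Choosing point masses for $g$ gives

$$\sum_v\ \max_{t\in\mathbb R}\sum_{i:\,t\in I_i'}\nu_i(v)\le\frac{63}{64}R.\tag{8}$$

**Step 2: Finding a well-connected family.** Say that $i$ and $i'$ *conflict* if $I_i'\cap I_{i'}'=\emptyset$, that is, if

$$|\mu_i-\mu_{i'}|>\alpha(\ell_i+\ell_{i'})/2.\tag{9}$$

Put $\sigma(v)=\sum_{i\le R}\nu_i(v)$, and ignore nodes with $\sigma(v)=0$. For conflicting pairs define

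$$W_{ii'}=\sum_v\frac{\nu_i(v)\nu_{i'}(v)}{\sigma(v)},$$

and put $W_{ii'}=0$ for other pairs.

Fix $v$ and draw $i$ with probability $\nu_i(v)/\sigma(v)$. Let $1-\eta_v$ be the largest probability that $I_i'$ contains a given point. Then two independent draws conflict with probability at least $\eta_v^2/2$. To see this when $\eta_v>0$, let $t$ be the least point such that the right endpoint is at most $t$ with probability at least $\eta_v/2$. The right endpoint is less than $t$ with probability at most $\eta_v/2$. Hence the left endpoint exceeds $t$ with probability at least $\eta_v/2$, and the claim follows.

By (8), $\sum_v\sigma(v)\eta_v\ge R/64$. Since $\sum_v\sigma(v)=R$, convexity gives

$$\sum_{i,i'}W_{ii'}\ge\tfrac12\sum_v\sigma(v)\eta_v^2\ge2^{-13}R=4\kappa R.$$

Take $U$, $p$ and $s$ from Lemma 3, and write $\operatorname{vol}=\operatorname{vol}(U)$. Define

$$\bar\nu=\sum_{i\in U}p_i\nu_i,\qquad\bar\Lambda=\sum_{i\in U}p_i\Lambda_i,\qquad Q(i,i',v)=\frac{\nu_i(v)\nu_{i'}(v)}{\sigma(v)\operatorname{vol}},$$

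where $Q$ is supported on conflicting pairs in $U$. It is a probability distribution, symmetric in $i$ and $i'$, and each index has marginal $p$. By Lemma 3(a),

$$\sum_{i'}Q(i,i',v)\le\frac{\nu_i(v)}{\operatorname{vol}}\le\frac{p_i\nu_i(v)}\kappa.\tag{10}$$

Fix a labeling $\chi$. If $\chi_i\ne\chi_{i'}$, then $\chi(v)$ differs from at least one of them. Thus (10) gives $Q(\chi_i\ne\chi_{i'})\le(2/\kappa)\sum_ip_i\xi_i$. Take $\chi^*$ from Lemma 3(c), and put

$$u_i=\mathbf 1[\chi_i\ne\chi^*]+\varepsilon+\Lambda_i(z^\chi).$$

Then

$$\nu_i(\chi\ne\chi^*)\le u_i,\qquad\sum_{i\in U}p_iu_i\le\frac9{\kappa\varphi^2}\big(\varepsilon+\bar\Lambda(z^\chi)\big).\tag{11}$$

**Step 3: Gaining entropy or finding a violated inequality.** Call $(i,v)$ *light* if $\nu_i(v)\le K\bar\nu(v)$, and *heavy* otherwise. Call a triple $(i,i',v)$ light if both $(i,v)$ and $(i',v)$ are light. Since $\deg_U(i)\le1$, we have $\bar\nu\le\sigma/\operatorname{vol}$. Every light triple therefore satisfies

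$$Q(i,i',v)\le\frac{K\min\{\nu_i(v),\nu_{i'}(v)\}}{\operatorname{vol}^2}.\tag{12}$$

For $i,i'\in U$ put

$$X_{ii'}=\Big(\sum_{v:\ (i,i',v)\text{ light}}Q(i,i',v)-\frac{4K\varepsilon}{\operatorname{vol}^2}\Big)_+ .$$

Let $\hat\ell_i$ be the power of two in $[\ell_i,2\ell_i)$. We regard $X_{ii'}$, $p_i$ and $\hat\ell_i$ as constants.

**Step 3.1: The following inequality is valid.**

$$\sum_{i,i'\in U}\frac{X_{ii'}}{\hat\ell_i+\hat\ell_{i'}}\,\big(S_{ii'}-9\Lambda_i-9\Lambda_{i'}\big)\le\frac4\kappa\sum_{i\in U}\frac{p_i}{\hat\ell_i}\,\Lambda_i.\tag{13}$$

Evaluate it at $z^\chi$. By (4), the bracket on the left is at most $\mathbf 1[\chi_i\ne\chi_{i'}]$. Call $i$ *clean* if $\xi_i\le2\varepsilon$.

Consider a pair with $\chi_i\ne\chi_{i'}$. Every node disagrees with at least one of these two labels. By (12), the light triples of this pair whose node disagrees with a clean endpoint have mass at most $4K\varepsilon/\operatorname{vol}^2$. So $X_{ii'}$ is at most the mass of the triples of this pair whose node disagrees with an endpoint that is not clean.

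Charge each such triple to that endpoint. By symmetry and (10), the left side of (13) is at most

$$\frac2\kappa\sum_{i\text{ not clean}}\frac{p_i\xi_i}{\hat\ell_i}.$$

An index that is not clean has $\xi_i\le2\Lambda_i(z^\chi)$. This proves (13).

**Step 3.2: Evaluating at $z$.** If $z$ violates (13), halt with it. Suppose that it does not. By (9) and Lemma 2, conflicting pairs have $d_{ii'}>(L/16)(\ell_i+\ell_{i'})$. Hence

$$\frac12\Big(\frac L{16}-9\Big)\sum_{i,i'}X_{ii'}\le\frac4\kappa,$$

and the choice of $L$ gives $\sum X_{ii'}\le1/4$. Since $\operatorname{vol}\ge\kappa|U|$, (3) implies

$$Q(\text{light triples})\le\frac14+\frac{4K\varepsilon}{\kappa^2}\le\frac12.$$

By symmetry, $(i,v)$ is heavy with $Q$-probability at least $1/4$. By (10), heavy pairs have mass at least $\kappa/4$ under $p_i\nu_i(v)$. Using $t\ln t\ge-1$ on the other pairs, we get

$$H(\bar\nu)-\sum_ip_iH(\nu_i)=\sum_{i,v}p_i\nu_i(v)\ln\frac{\nu_i(v)}{\bar\nu(v)}\ge\frac\kappa4\ln K-1\ge2\Delta.\tag{14}$$

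**Step 4: Building the output.** The mixture $\bar\nu$ has enough entropy. We now add a component on which $h$ is spread out.

Draw $(i,i')$ from $Q$. By Lemma 3(b), $\ell_i>s/2$ with probability at least $\varphi$. On this event, (9) gives $|\mu_i-\mu_{i'}|>\alpha s/4\ge3\beta s$. Define a pair $(a,a')$ as follows.

- *Direct case.* If $|y_i-y_{i'}|>\beta s$, take $(a,a')=(i,i')$.
- *Witness case.* Otherwise, some $a\in\{i,i'\}$ has $|y_a-\mu_a|>\beta s$. Take $a'=a^\circ$, which need not belong to $U$.

In both cases $\zeta\le\beta s<|y_a-y_{a'}|\le3$. In the witness case, (6) also gives $\beta d_{aa'}\le|y_a-y_{a'}|$.

At most $1/\varphi$ dyadic intervals meet $(\zeta,3]$. So for some $t>0$, the event $\mathcal E$ that $\ell_i>s/2$ and $t<|y_a-y_{a'}|\le2t$ has probability at least $\varphi^2$. Define

$$\omega=\mathbb E\Big[\frac{\nu_a+\nu_{a'}}2\,\Big|\,\mathcal E\Big],\qquad\nu^*=\frac{\bar\nu+\omega}2,\qquad\Lambda^*=L\bar\Lambda+\mathbb E\big[S_{aa'}\mathbf 1_{\rm witness}\,\big|\,\mathcal E\big].$$

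These expectations are finite sums and are computed exactly. Return $(\nu^*,\Lambda^*)$.

**Step 4.1: The output has level $j+1$.** Concavity of entropy and (14) give $H(\nu^*)\ge(j+1)\Delta$. The coefficients of $\Lambda^*$ are nonnegative, and its constant term is at least $\zeta$.

Fix $\chi$, and evaluate all affine functions at $z^\chi$. In the witness case, (4) gives

$$\nu_{a'}(\chi\ne\chi^*)\le\varepsilon+\Lambda_{a'}+\mathbf 1[\chi_{a'}\ne\chi_a]+\mathbf 1[\chi_a\ne\chi^*]\le u_a+S_{aa'}.$$

So in both cases,

$$\tfrac12(\nu_a+\nu_{a'})(\chi\ne\chi^*)\le u_i+u_{i'}+S_{aa'}\mathbf 1_{\rm witness}.$$

Conditioning on $\mathcal E$ multiplies the expectation of $u_i+u_{i'}$ by at most $\varphi^{-2}$. By (11),

$$\nu^*(\chi\ne\chi^*)\le\frac2{\varphi^2}\sum_ip_iu_i+\mathbb E[S_{aa'}\mathbf 1_{\rm witness}\mid\mathcal E]\le L\varepsilon+\Lambda^*=\varepsilon_{j+1}+\Lambda^*.$$

**Step 4.2: The output satisfies (7).** We have $s\le2t/\beta$, and $d_{aa'}\le2t/\beta$ in the witness case on $\mathcal E$. Therefore

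$$\Lambda^*(z)\le Ls+\frac{2t}\beta\le\frac{4Lt}\beta=\frac t{2\alpha_{j+1}}.$$

Let $\mu\in\mathbb R$. On $\mathcal E$, one of $y_a,y_{a'}$ is more than $t/2$ away from $\mu$. Since it is a median of $h$, at least half of the corresponding distribution has $|h-\mu|>t/2$. This set has mass at least $1/4$ under $\omega$, and at least $1/8$ under $\nu^*$. This proves (7).

**Step 5: Running time.** Each procedure makes at most $R=N^{O(1)}$ calls to the level below, and each $S_{ii'}$ has $N^{O(k)}$ coefficients. The total number of operations is $N^{O(\tau)}$.

The entries of $\nu^*$ and the coefficients of $\Lambda^*$, (5) and (13) are obtained from those of the lower level by a bounded number of layers of sums, products and quotients, each with $N^{O(1)}$ terms. The data $z$ and $h$ enter them only through discrete choices: the conflicts, $U$, $\mathcal E$, the pairs $(a,a')$ and the powers $\hat\ell_i$. Their bit lengths thus grow by a factor $N^{O(1)}$ per level, independently of $z$ and $h_0$.

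Medians can be chosen in the support, so each query value is a grid point or a window endpoint. The remaining arithmetic, including the projections onto simplices, has polynomial bit complexity in these data. ∎

### 4.4 Proofs of the Main Theorems

We use the ellipsoid method in its standard form [13]. Given a separation oracle for a nonempty polytope whose inequalities have bounded encoding length, it finds a point of the polytope in time polynomial in the dimension and that bound.

Our polytopes consist of explicit constraints together with all valid inequalities within the length bound of Proposition 1. At a query satisfying the explicit constraints, we apply Proposition 1 to one or more functions $h_0$. If any application gives an inequality, it is a correct answer for the oracle. If all give outcome 2, we stop. At a point of the polytope only outcome 2 is possible. So we stop within time $N^{O(\tau)}$, at a point satisfying the explicit constraints.

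**Proof of Theorem 1.**

**Step 1: The relaxation.** The variables are a candidate $z=(\rho,x)$ and a distribution $\pi_v$ on $\mathcal Y$ for each node. For $v\in V_0$ put $\lambda_v=\sum_\mu\pi_v(\mu)\operatorname{loss}(\mu,Y_v)$. Impose

$$\tfrac12\|\pi_u-\pi_v\|_1\le\rho(u,v),\qquad\sum_{v\in V_0}\lambda_v\le B,\qquad\sum_ec_ex_e\le C.$$

A feasible labeling satisfies these constraints and all valid inequalities.

By Bourgain's embedding [18], we can find in expected polynomial time $P=O(\log^2N)$ functions of the form $v\mapsto\rho(v,Z)$, with $\emptyset\ne Z\subseteq V$, having the following property. For every pair $u,v$, one of them differs on $u$ and $v$ by at least $\rho(u,v)/(C_1\log N)$, where $C_1$ is absolute. These functions are 1-Lipschitz and $[0,1]$-valued, and we use them as the functions $h_0$. When the ellipsoid method stops, we have perturbed functions $h_1,\dots,h_P$ satisfying outcome 2.

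**Step 2: Partitioning.** Let $\gamma=1/\lceil4C_1\log N\rceil$, so that $2r_0\le\gamma$. For each $h_l$, cut the line into intervals $(t,t+\gamma]$ by a uniformly shifted grid. Put two nodes in the same cell if they share an interval for every $l$. The unperturbed functions then differ by at most $2\gamma$ within a cell. So every cell has $\rho$-diameter at most $1/2$.

Call $e$ *hit* if, for some $l$, a grid point lies in the set defining $\operatorname{range}_{Mb_e}(h_l,e)$. By outcome 2,

$$\Pr(e\text{ is hit})\le A(x_e+\zeta),\qquad A=2P\alpha_0/\gamma=(\log N)^{O(\tau)}.$$

Since $\alpha_0\le\sqrt M$, we also have $A\le N$.

Suppose that $e$ is not hit and $w_e(V)>Mb_e$. For each $l$, let $t$ be the first grid point with $w_e(h_l\le t)>Mb_e$. Then $w_e(h_l>t)\le Mb_e$ and $w_e(h_l\le t-\gamma)\le Mb_e$. Consequently one cell contains all but $2PMb_e\le Db_e$ of the weight of $e$. This conclusion is immediate when $w_e(V)\le Mb_e$. Thus, for any labeling that is constant on cells, only hit hyperedges contribute to $sh_D$.

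The probability that some hyperedge with $x_e<\zeta$ is hit is at most $2mA\zeta\le1/4$. The hit hyperedges with $x_e\ge\zeta$ have expected cost at most $2AC$. By Markov's inequality, the total cost of hit hyperedges is at most $8AC$ with probability at least $1/2$. Resample the grids until this holds.

**Step 3: Labeling the cells.** In each cell that meets $V_0$, choose an observed node $u$ with the smallest $\lambda_u$, and give the whole cell the label $Y_u$. Give each other cell an arbitrary label.

Let $v\in V_0$ lie in the cell of $u$. Since $\rho(u,v)\le1/2$, the measure $\min\{\pi_u,\pi_v\}$ has mass at least $1/2$. Integrating (1) against it gives

$$\tfrac12\operatorname{loss}(Y_u,Y_v)\le2\lambda_u+2\lambda_v\le4\lambda_v.$$

Summing over $v$ gives $\operatorname{fit}(\hat f)\le8B$. ∎

**Proof of Theorem 2.** For $|t|\le1$, let $\operatorname{sq}(t)$ be the maximum of $2at-a^2$ over $a\in\zeta\mathbb Z\cap[-1,1]$. This function is convex and piecewise linear, and $t^2-\zeta^2\le\operatorname{sq}(t)\le t^2$. Take as variables a candidate $z$ and $h_0\in[0,1]^V$, and impose

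$$|h_0(u)-h_0(v)|\le\rho(u,v),\qquad\sum_{v\in V_0}\operatorname{sq}(h_0(v)-Y_v)\le B,\qquad\sum_ec_ex_e\le C.$$

Let $f$ be feasible for Definition 2, and put $\chi_t=\mathbf 1[f>t]$. The candidate $z=\int_0^1z^{\chi_t}\,dt$ satisfies all valid inequalities. It has $\rho(u,v)=|f_u-f_v|$ and $x_e=\operatorname{range}_{b_e}(f,e)$. So $(z,f)$ lies in the polytope.

Run the ellipsoid method, applying Proposition 1 to the queried pair $(z,h_0)$, and let $\hat f$ be the resulting function. The trimmed range is nonincreasing in the tolerance and $M\le D$, so

$$tv_D(\hat f)\le2\alpha_0\Big(C+\zeta\sum_ec_e\Big).$$

The triangle inequality gives $\sqrt{\operatorname{fit}(\hat f)}\le\sqrt B+(\zeta+r_0)\sqrt{|V_0|}$, and $\zeta+r_0\le2D^{-1/4}$. ∎

**Proof of Theorem 3.** In Label Cut, the edges of a graph are colored, and one must separate two terminals by deleting as few color classes as possible. For each fixed $\eta>0$, it is NP-hard to approximate within $2^{\log^{1-\eta}N'}$, where $N'$ is the input length [11].

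Subdivide every edge once, giving both halves its color. This preserves the optimum. Put $w_{uv}=1$ on the edges of the subdivided graph and $w_{uv}=0$ elsewhere. For each color, form a hyperedge from the endpoints of its edges, with cost 1 and tolerance 0. Because of the subdivision, the pairs of weight 1 inside this hyperedge are exactly the edges of that color. Observe the labels 0 and 1 at the two terminals, and set $B=0$.

Labelings with zero fitting error are exactly the cuts between the terminals. For every $D$, the value $sh_D(f)$ is the number of colors in the cut. The construction has polynomial size, so trying all values of $C$ and adjusting $\eta$ proves the claim. ∎

## 5 Conclusion

We studied sparsely smooth learning with irrelevant hyperedges and noisy nodes counted directly. For finitely many labels and a loss satisfying (1), joint selection can be approximated in randomized polynomial time on every hypergraph. The price is a polylogarithmic factor in the discarded hyperedges, a factor $N^\delta$ in the tolerances and a constant factor in the fit. The same argument handles trimmed total variation with small additive errors, while general pair weights make the problem as hard as Label Cut.

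These results bound the selection objective. They do not identify a particular set of relevant hyperedges, which need not be unique without a statistical model. We leave open whether both factors in Theorem 1 can be made polylogarithmic.
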